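\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathsf M}
\newcommand{\NN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Hf}{(H^{\gamma}_{fitz})}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Second order penalty dynamics for monotone inclusions:\\ growing damping and convergence without averaging}
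\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Bo\c t, Csetnek and L\'aszl\'o proved that weighted averages of the solutions of
$$\ddot x(t)+\gamma(t)\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)D(x(t))-\lambda(t)\beta(t)B(x(t))\big)$$
converge weakly to a zero of $A+D+N_{\zer B}$, where $A$ is maximally monotone and $D,B$ are cocoercive. We ask whether $\gamma,\lambda,\beta$ can be chosen so that the trajectories themselves converge. If $\lambda\beta$ is bounded and $\inf\gamma>0$, no choice works for all problems in the plane. If $B$ is a gradient and the damping is allowed to grow, the answer is positive in every Hilbert space. For regular parameters with vanishing step size, weak convergence holds for all problems with a gradient penalty satisfying a linear error bound if and only if
$$\int_0^{+\infty}\frac{\lambda^2}{\gamma}=+\infty,\qquad \int_0^{+\infty}\frac{\lambda}{\beta\gamma}<+\infty,\qquad \frac{\lambda\beta}{\gamma^2}\to0 .$$
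These conditions force $\gamma(t)\to+\infty$. No regular choice works for all cocoercive penalties. The convergence proof uses a moving variance of the trajectory as a second Lyapunov function.

\section{Introduction and preliminaries}\label{sec1}

Let $\HH$ be a real Hilbert space. We are interested in the inclusion
\begin{equation}\label{incl}
0\in Ax+Dx+N_C(x),\qquad C=\zer B,
\end{equation}
in which $A:\HH\rightrightarrows\HH$ is maximally monotone and $D,B:\HH\to\HH$ are cocoercive with constants $L_D^{-1}$ and $L_B^{-1}$. We write $S$ for its solution set. When $B=\nabla\psi$, this is a monotone problem, for instance a saddle point problem, posed over the minimizers of a smooth convex function $\psi$.

Bo\c t, Csetnek and L\'aszl\'o \cite{BCL} approached \eqref{incl} through the system
\begin{equation}\label{sys}
\ddot x(t)+\gamma(t)\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)D(x(t))-\lambda(t)\beta(t)B(x(t))\big).
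\end{equation}
They take a nonincreasing damping $\gamma\ge\sqrt2$, a vanishing step size $\lambda\in L^2\setminus L^1$, and a penalization function $\beta$ with $\limsup\lambda\beta<1/L_B$. Under an integrability condition on the Fitzpatrick function of $B$, they prove that the $\lambda$-weighted averages of $x$ converge weakly to a point of $S$. For the convergence of $x$ itself they need $A$ to be strongly monotone.

The same pattern appears in the work of Attouch and Czarnecki \cite{ACz}, in the forward-backward penalty algorithms of \cite{ACP,BC14}, and in the first order system of \cite{BC16a}. For a general monotone operator the convergence is ergodic, and more is obtained from strong monotonicity or from a subdifferential structure. Recent work covers stochastic perturbations \cite{Luke}, and obtains strong convergence by adding a Tikhonov term to the dynamics \cite{PQS} or to an inertial algorithm \cite{QSP}. Without such a term, we know of no non-ergodic convergence theorem for \eqref{sys} that holds for every maximally monotone $A$.

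The system \eqref{sys} contains three free functions, so it is natural to ask the following.

\begin{center}
\emph{Is there a choice of $\gamma,\lambda,\beta$ for which no averaging is needed?}
\end{center}

For the proximal point algorithm, Br\'ezis and Lions \cite{BL} showed that steps which are not square summable give weak convergence. In \eqref{sys} the corresponding requirement turns out to be $\int\lambda^2/\gamma=+\infty$. On the other hand, the penalization requires $\int\lambda/(\beta\gamma)<+\infty$. The quotient of the two integrands is $\lambda\beta$, so the forward step on $B$ has to be unbounded. We show that a growing damping makes such steps stable when $B$ is a gradient, and that this fails for general cocoercive operators. Our results are as follows.

\begin{itemize}
\item If $B=\nabla\psi$, the bound on $\lambda\beta$ can be replaced by a bound on $\lambda\beta/\gamma^2$. The condition $\int\lambda^2/\gamma=+\infty$ then gives weak convergence of the trajectories, for every maximally monotone $A$. Constant step sizes are allowed (Theorem \ref{main}).
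\item If $\lambda\beta$ is bounded and $\inf\gamma>0$, convergence fails for one of two problems in the plane. Here the parameters need only be continuous (Theorem \ref{nogo}).
\item Among regular parameters we characterize those that work for all gradient penalties with a linear error bound. All of them have $\gamma(t)\to+\infty$, and none works for all cocoercive penalties (Theorem \ref{char}).
\end{itemize}

Our first Lyapunov function contains the potential of the forward operator. This way of allowing long steps is known from autonomous minimization problems: see \cite{Bolte,AA} for first order systems, and \cite{BC16b} for second order ones, where it leads to the condition $\gamma^2>1+\lambda L$ for a gradient with Lipschitz constant $L$. The main difficulty is to show that the trajectory slows down when $\lambda(t)\to0$. The argument of \cite{BL} rests on the monotonicity of the residual, and we have no such property here, since the forward-backward maps in \eqref{sys} vary in time and are far from nonexpansive. We prove instead that a moving variance of the trajectory is nonincreasing up to an integrable error. Comparing an evolution with itself at two different times is classical in semigroup theory \cite{Kob}, and the covariance form of monotonicity that we use is a case of the transportation formula of \cite{BSS}. The final passage from averages to the trajectory is a Tauberian argument in the spirit of Bruck \cite{Bruck}.

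Our notation follows \cite{BaCo}. Thus $J_A=(\id+A)^{-1}$, and $\gr$, $\ran$, $\zer$ denote the graph, the range and the set of zeros. An operator $B$ is $L^{-1}$-cocoercive if $L\la Bx-By,x-y\ra\ge\|Bx-By\|^2$ for all $x,y$. The normal cone and the support function of $C$ are $N_C$ and $\sigma_C$, so that $\sigma_C(p)=\la p,z\ra$ when $p\in N_C(z)$. The Fitzpatrick function of $B$ is
$$\varphi_B(z,q)=\sup_{x\in\HH}\{\la z,Bx\ra+\la x,q\ra-\la x,Bx\ra\}.$$

Let $\psi$ be convex with $\min\psi=0$, and let $B=\nabla\psi$ be $L_B$-Lipschitz continuous. The descent lemma gives $\|Bx\|^2\le2L_B\psi(x)$, and then, for all $x,h\in\HH$,
\begin{equation}\label{smooth}
|\la Bx,h\ra|\le\psi(x)+\tfrac{L_B}{2}\|h\|^2,\qquad \psi(x+h)\le2\psi(x)+L_B\|h\|^2 .
\end{equation}
We also use the elementary fact that a nonnegative locally absolutely continuous function whose derivative has an integrable majorant converges at $+\infty$.

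\section{The trajectory and the assumptions}\label{sec2}

Throughout the paper we suppose that

\medskip
$(H1)$: $\gamma,\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous and $\gamma_0:=\inf\gamma>0$.
\medskip

\noindent By \cite[Section 2]{BCL}, the system \eqref{sys} has a unique strong global solution for any initial position and velocity. We call it a trajectory. It is of class $C^2$, since $(\lambda,x)\mapsto J_{\lambda A}x$ is continuous for $\lambda>0$. We usually omit the time argument, and put
$$\theta=\lambda\beta,\qquad \rho(t)=\int_t^{+\infty}\exp\Big(-\int_t^s\gamma\Big)\,ds\in(0,1/\gamma_0].$$
The weight $\rho$ is familiar from inertial gradient systems \cite{ACa}. It satisfies $\dot\rho=\gamma\rho-1$, whence
\begin{equation}\label{weight}
\frac{d}{dt}(f+\rho\dot f)=\rho(\ddot f+\gamma\dot f)
\end{equation}
wherever $f$ is twice differentiable. To a trajectory $x$ we associate
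$$r=\ddot x+\gamma\dot x,\qquad y=x+r,\qquad u=x+\rho\dot x .$$
Then $y$ is the right-hand side of \eqref{sys}, and
\begin{equation}\label{basic}
\dot u=\rho r,\qquad a:=-\frac r\lambda-Dx-\beta Bx\in Ay .
\end{equation}

The convergence analysis uses the following further assumptions.

\medskip
$(H2)$: $A+N_C$ is maximally monotone and $S\ne\emptyset$.

\medskip
$(H3)$: $\gamma,\lambda,\beta$ are of class $C^1$, $\lambda$ is nonincreasing, $\beta$ is nondecreasing, and
$$\frac{|\dot\gamma|}{\gamma}+\frac{|\dot\lambda|}{\lambda}+\frac{\dot\beta}{\beta}=o\Big(\frac\lambda\gamma\Big)\quad\text{as }t\to+\infty .$$

$(H4)$: $B=\nabla\psi$ for a convex function $\psi$ with $\min\psi=0$, and
$$\limsup_{t\to+\infty}\Big(\frac{\lambda L_D}{4}+\frac{1+\lambda\beta L_B}{\gamma^2}\Big)<1 .$$

$\Hf$: for every $p\in\ran N_C$,
$$\int_0^{+\infty}\frac{\lambda\beta}{\gamma}\Big(\sup_{z\in C}\varphi_B\Big(z,\frac p\beta\Big)-\sigma_C\Big(\frac p\beta\Big)\Big)dt<+\infty .$$

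\begin{remark}\label{rem1}
(i) Assumption $(H2)$ is the one made in \cite{BCL}. Since $D$ is maximally monotone with full domain, it implies that $A+D+N_C$ is maximally monotone \cite{Rock}. Hence $\bar x\in S$ as soon as $\la w,\bar x-z\ra\le0$ for all $(z,w)\in\gr(A+D+N_C)$.

(ii) Under $(H3)$ we have $\dot\gamma\to0$. Put $\Gamma(t)=\int_0^t\gamma$. L'H\^opital's rule, applied to the quotient of $\int_t^{+\infty}e^{-\Gamma}$ and $e^{-\Gamma}/\gamma$, gives
\begin{equation}\label{rho}
\gamma\rho\to1,\qquad\text{and therefore}\qquad\dot\rho\to0 .
\end{equation}

(iii) Condition $\Hf$ is the Fitzpatrick form \cite{BC14,BC16a} of the condition of Attouch and Czarnecki \cite{ACz}, with an additional weight $1/\gamma$. For bounded $\gamma$ it is the condition used in \cite{BCL}. Suppose that $B$ satisfies the \emph{linear error bound}
\begin{equation}\label{EB}
\|Bx\|\ge\alpha\dist(x,C)\quad\text{for some }\alpha>0\text{ and all }x\in\HH .
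\end{equation}
For $z\in C$, the expression under the supremum in $\varphi_B(z,q)$ is at most
$$\sigma_C(q)+\|q\|\dist(x,C)-\frac{\|Bx\|^2}{L_B}\le\sigma_C(q)+\frac{L_B}{4\alpha^2}\|q\|^2 .$$
In this case $\Hf$ follows from $\int_0^{+\infty}\lambda/(\beta\gamma)<+\infty$.
\end{remark}

\section{Some preparatory lemmas}\label{sec3}

In this section $(H1)$--$(H4)$ and $\Hf$ hold, $x$ is a trajectory of \eqref{sys}, and $\Psi=\psi\circ x$.

\begin{lemma}\label{energy}
There are $\delta>0$, $t_0\ge0$ and a locally absolutely continuous function $G$, with $G\ge\delta\|\dot x\|^2$ on $[t_0,+\infty)$, for which the following holds. Let $z,w\in\HH$ and $p\in N_C(z)$ satisfy $w-Dz-p\in Az$, and put
$$E_{z,p}=\tfrac12\|u-z-\lambda p\|^2+G .$$
Then there is a nonnegative $f_p\in L^1([0,+\infty))$ such that, for almost every $t\ge t_0$,
\begin{equation}\label{en}
\dot E_{z,p}+\delta\big(\rho\|r\|^2+\gamma\|\dot x\|^2+\rho\theta\Psi\big)\le\rho\lambda\la w,z-y\ra+|\dot\lambda|\,\|p\|\,\|u-z-\lambda p\|+f_p .
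\end{equation}
\end{lemma}

\begin{proof}
Since $\lambda$ has a limit, $(H4)$ allows us to fix $\kappa$ with
$$\limsup_{t\to+\infty}\frac{1+\theta L_B}{\gamma^2}<\kappa<1-\lim_{t\to+\infty}\frac{\lambda L_D}{4}.$$
By \eqref{rho}, the function $\theta\rho^2$ is bounded. Define
$$k=\kappa\gamma\rho-\tfrac12\rho^2,\qquad G=k\|\dot x\|^2+\theta(\Psi+\rho\dot\Psi).$$
The first inequality in \eqref{smooth} gives
\begin{equation}\label{psi}
-\tfrac{L_B}{2}\rho^2\|\dot x\|^2\le\Psi+\rho\dot\Psi\le2\Psi+\tfrac{L_B}{2}\rho^2\|\dot x\|^2 .
\end{equation}
So $G\ge\big(\kappa\gamma\rho-\frac12\rho^2(1+\theta L_B)\big)\|\dot x\|^2\ge\frac\kappa2\|\dot x\|^2$ for large $t$.

By \eqref{basic} and the monotonicity of $A$,
$$\rho\,\big\la r+\lambda(Dx-Dz)+\theta Bx-\lambda p+\lambda w,\ y-z\big\ra\le0 .$$
As $y-z=(x-z)+r$, this reads $T_1+T_2+T_3+T_4\le\rho\lambda\la w,z-y\ra$, where
\begin{align*}
T_1&=\rho\la r,y-z-\lambda p\ra, & T_2&=\rho\lambda\la Dx-Dz,x-z+r\ra,\\
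T_3&=\rho\theta\la Bx,r\ra, & T_4&=\rho\la\theta Bx-\lambda p,x-z\ra .
\end{align*}
We bound each term from below. The quantities $o(1)$ do not depend on $z,w,p$.

From $y=u-\rho\dot x+r$ and $\dot u=\rho r$ we get
$$T_1=\frac{d}{dt}\,\tfrac12\|u-z-\lambda p\|^2+\dot\lambda\la p,u-z-\lambda p\ra+\rho\|r\|^2-\rho^2\la r,\dot x\ra .$$
Now $\|r\|^2\ge\gamma^2\|\dot x\|^2+\gamma\frac d{dt}\|\dot x\|^2$ and $\la r,\dot x\ra=\gamma\|\dot x\|^2+\frac12\frac d{dt}\|\dot x\|^2$. Moreover, $\dot k=o(\gamma)$ by Remark \ref{rem1}(ii). Therefore
\begin{align*}
\kappa\rho\|r\|^2-\rho^2\la r,\dot x\ra&\ge\frac d{dt}\big(k\|\dot x\|^2\big)+(\kappa\rho\gamma^2-\rho^2\gamma-\dot k)\|\dot x\|^2\\
&=\frac d{dt}\big(k\|\dot x\|^2\big)+\Big(\kappa-\frac1{\gamma^2}+o(1)\Big)\gamma\|\dot x\|^2 .
\end{align*}

The cocoercivity of $D$ and Young's inequality give $T_2\ge-\frac14\lambda L_D\,\rho\|r\|^2$.

The function $\dot\Psi=\la Bx,\dot x\ra$ is locally Lipschitz continuous, and $\ddot\Psi\le\la Bx,\ddot x\ra+L_B\|\dot x\|^2$ almost everywhere. By \eqref{weight},
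$$T_3\ge\theta\frac d{dt}(\Psi+\rho\dot\Psi)-\rho\theta L_B\|\dot x\|^2 .$$
Assumption $(H3)$ gives $\dot\theta=o(\rho\theta)$. Together with \eqref{psi} and the boundedness of $\theta\rho^2$, this yields
$$T_3\ge\frac d{dt}\big(\theta(\Psi+\rho\dot\Psi)\big)-\Big(\frac{\theta L_B}{\gamma^2}+o(1)\Big)\gamma\|\dot x\|^2-o(1)\,\rho\theta\Psi .$$

Finally, $\la Bx,x-z\ra\ge\Psi$ by convexity, and $\la q-Bx,x-z\ra\le\varphi_B(z,q)-\sigma_C(q)$ for $q=2p/\beta\in N_C(z)$. Hence
$$T_4\ge\tfrac12\rho\theta\Psi-f_p,\qquad f_p:=\frac{\rho\theta}{2}\Big(\sup_{c\in C}\varphi_B\Big(c,\frac{2p}\beta\Big)-\sigma_C\Big(\frac{2p}\beta\Big)\Big)\ge0 .$$
The function $f_p$ is integrable by $\Hf$ and \eqref{rho}.

When these estimates are added, the coefficients of $\rho\|r\|^2$, $\gamma\|\dot x\|^2$ and $\rho\theta\Psi$ are
$$1-\kappa-\frac{\lambda L_D}4,\qquad \kappa-\frac{1+\theta L_B}{\gamma^2}+o(1),\qquad\frac12+o(1).$$
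Each has a positive lower limit. This proves \eqref{en} for small $\delta$ and large $t_0$.
\end{proof}

\begin{lemma}\label{conseq}
The following statements hold.
\begin{itemize}
\item[(i)] The functions $x$ and $u$ are bounded, $\dot x(t)\to0$, and
$$\int_0^{+\infty}\big(\rho\|r\|^2+\gamma\|\dot x\|^2+\rho\theta\Psi\big)dt<+\infty .$$
\item[(ii)] For every $(z,w)\in\gr(A+D+N_C)$ there is a constant $K_{z,w}$ such that
$$\int_s^t\rho\lambda\la w,x-z\ra\le K_{z,w}\quad\text{whenever }t_0\le s\le t .$$
\item[(iii)] For any two distinct points $z_1,z_2\in S$ there is $h\in\HH$ such that $\la z_2-z_1,h\ra>0$ and $\la x(t),h\ra$ converges as $t\to+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $z\in S$ and $w=0$ in \eqref{en}. We have $\|u-z-\lambda p\|\le1+E_{z,p}$ and $\dot\lambda\in L^1$, so Gronwall's inequality shows that $E_{z,p}$ is bounded. Hence $u$, $G$, $\dot x$ and $x$ are bounded. The right-hand side of \eqref{en} is then integrable, so $E_{z,p}$ converges and the stated integral is finite. Since
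$$\frac d{dt}\|\dot x\|^2=2\la r,\dot x\ra-2\gamma\|\dot x\|^2\le\frac{\|r\|^2}{2\gamma}\in L^1,$$
the integrable function $\|\dot x\|^2$ has a limit, which must be $0$.

(ii) By the proof of (i), $E_{z,p}$ is bounded for every $(z,p)$. Integration of \eqref{en} gives the claim with $y$ in place of $x$. The difference $\int_s^t\rho\lambda(y-x)=\int_s^t\lambda\dot u$ is bounded uniformly in $s,t$, as one sees by integrating by parts.

(iii) Choose $p_j\in N_C(z_j)$ with $-Dz_j-p_j\in Az_j$ for $j=1,2$. Put $h=z_2-z_1+\lambda_\infty(p_2-p_1)$, where $\lambda_\infty=\lim\lambda$. The function $E_{z_1,p_1}-E_{z_2,p_2}$ converges, $u$ is bounded and $u-x\to0$. It follows that $\la x(t),h\ra$ converges. The monotonicity of $N_C$ gives $\la z_2-z_1,h\ra\ge\|z_2-z_1\|^2$.
\end{proof}

The next lemma is the main step. It says that the trajectory becomes stationary on the time scale $\int\rho\lambda$. If $\inf\lambda>0$, this follows from Lemma \ref{conseq}(i) and the Cauchy--Schwarz inequality. For vanishing steps a second Lyapunov function is needed.

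\begin{lemma}\label{variance}
Suppose that $\int_0^{+\infty}\lambda^2/\gamma=+\infty$. Then, for every $\ell>0$,
$$\sup\Big\{\|x(t)-x(s)\|:\ t\ge s,\ \int_s^t\rho\lambda\le\ell\Big\}\longrightarrow0\quad\text{as }s\to+\infty .$$
\end{lemma}

\begin{proof}
For $c>0$, replacing $(\lambda,\beta,A,D)$ by $(\lambda/c,c\beta,cA,cD)$ changes neither the system, nor the assumptions, nor the claim. So we may suppose that $\lambda\le1$.

\emph{Step 1: a change of time.} Let $\tau=\int_{t_1}^t\rho\lambda$, which tends to $+\infty$ with $t$. Until the end of the proof all functions are regarded as functions of $\tau\ge0$. A prime denotes $d/d\tau$, and integrability refers to $d\tau$. By $(H3)$ and \eqref{rho}, we can take $t_1$ so large that
$$-\tfrac12\lambda\le\lambda'\le0,\qquad0\le\beta'\le\tfrac12\beta .$$
With $v=\rho\dot x$ and $\xi=\beta Bx$, the relations \eqref{basic} become
\begin{equation}\label{slow}
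r=\lambda u',\qquad x=u-v,\qquad y=u+\lambda u'-v,\qquad a=-u'-Dx-\xi\in Ay .
\end{equation}
We claim that
\begin{equation}\label{L1}
\lambda\|u'\|^2=\frac{\|r\|^2}{\lambda},\quad\frac{\|v\|^2}\lambda,\quad\beta\|v\|^2,\quad\theta\|v\|\|u'\|,\quad\beta\psi(x),\quad\beta\psi(u)\quad\text{are integrable.}
\end{equation}
Indeed, since $d\tau=\rho\lambda\,dt$, the first five functions correspond to the integrands
$$\rho\|r\|^2,\qquad\rho^3\|\dot x\|^2,\qquad\theta\rho^3\|\dot x\|^2,\qquad\theta\rho^2\|\dot x\|\|r\|,\qquad\rho\theta\Psi$$
in the variable $t$. These are controlled by Lemma \ref{conseq}(i), because $\theta\rho^2$ is bounded and $\|\dot x\|\|r\|\le\gamma\|\dot x\|^2+\|r\|^2/\gamma$. The last function is then integrable by the second inequality in \eqref{smooth}.

\emph{Step 2: moving averages.} For a continuous function $f$ put
$$(\M f)(\tau)=e^{-\tau}f(0)+\int_0^\tau e^{s-\tau}f(s)\,ds .$$
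This is the mean of $f$ for a probability measure $\nu_\tau$ on $[0,\tau]$. One has
\begin{equation}\label{M}
(\M f)'=f-\M f,\qquad \M(f')=f-\M f+e^{-\tau}f'(0),
\end{equation}
the second identity being valid for $f$ of class $C^1$. For $\HH$-valued $f,g$ let
$$\Cov(f,g)=\M\la f,g\ra-\la\M f,\M g\ra=\frac12\iint\la f(s_1)-f(s_2),g(s_1)-g(s_2)\ra\,d\nu_\tau(s_1)\,d\nu_\tau(s_2).$$

Let $\NN$ be the set of nonnegative integrable functions which tend to $0$ at $+\infty$. We write $f\succeq g$ if $f\ge g-n$ for some $n\in\NN$. If $f\ge0$ is continuous and $\omega$ is one of the functions $1,\lambda,1/\lambda,\beta$, then
\begin{equation}\label{conv}
\omega f\in L^1\quad\Longrightarrow\quad\omega\,\M f\in\NN .
\end{equation}
Indeed, $\omega(\tau)\le e^{(\tau-s)/2}\omega(s)$ for $s\le\tau$. So $\omega\M f$ is at most $e^{-\tau/2}\omega(0)f(0)$ plus the convolution of $\omega f$ with $e^{-\tau/2}$.

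The moving variance of $u$ is $V=\Cov(u,u)\ge0$. From \eqref{M} and the boundedness of $u$ we obtain
\begin{equation}\label{V}
V'=\|u-\M u\|^2-V,\qquad\Cov(u',u)=\tfrac12V'+O(e^{-\tau}).
\end{equation}
Since $A$ is monotone, $\Cov(a,y)\ge0$. By \eqref{slow}, this means
\begin{equation}\label{cov}
\Cov(u',y)+\Cov(Dx,y)+\Cov(\xi,y)\le0 .
\end{equation}

\emph{Step 3: the first two covariances.} We have $y-u=r-v$ and
$$|\Cov(u',r-v)|\le\lambda\,\M\|u'\|^2+\lambda^{-1}\M\|r-v\|^2 .$$
By \eqref{L1}, \eqref{conv} and \eqref{V}, it follows that $\Cov(u',y)\succeq\frac12V'$. The cocoercivity of $D$ gives
$$\Cov(Dx,y)\ge\frac1{L_D}\Cov(Dx,Dx)+\Cov(Dx,r)\ge-\frac{L_D}4\,\M\|r\|^2\succeq0 .$$

\emph{Step 4: the penalty term.} We show that $\Cov(\xi,y)\succeq0$. Write
\begin{equation}\label{split}
\Cov(\xi,y)(\tau)=\big(\M\la\xi,r\ra\big)(\tau)+\int\big\la\xi(s),x(s)-(\M y)(\tau)\big\ra\,d\nu_\tau(s).
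\end{equation}
Let $P=\theta\psi(u)$. This function is of class $C^1$, and it is integrable since $\lambda\le1$. As $B$ is $L_B$-Lipschitz continuous and $\theta'\le\theta$,
$$\la\xi,r\ra=\theta\la Bx,u'\ra\ge\theta\la Bu,u'\ra-L_B\theta\|v\|\|u'\|\ge P'-P-L_B\theta\|v\|\|u'\| .$$
We apply $\M$ and use \eqref{L1}, \eqref{M} and \eqref{conv} to find
\begin{equation}\label{first}
\M\la\xi,r\ra\succeq P .
\end{equation}

For the second term in \eqref{split}, the point is that $\M y$ is nearly a convex combination of values of $u$. Integration by parts in $\M(\lambda u')$ gives $\M y=c+\Delta$, where $\Delta=e^{-\tau}r(0)-\M v$ and
$$c(\tau)=\lambda(\tau)u(\tau)+e^{-\tau}\big(1-\lambda(0)\big)u(0)+\int_0^\tau e^{s-\tau}\big(1-\lambda(s)-\lambda'(s)\big)u(s)\,ds .$$
Here $0\le1-\lambda-\lambda'\le1$, and the weights in $c$ add up to $1$. Jensen's inequality therefore gives
$$\psi(c)\le\lambda\psi(u)+\M(\psi(u)).$$
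By convexity and \eqref{smooth}, for every $\hat x\in\HH$,
$$\la B\hat x,\hat x-c-\Delta\ra\ge\psi(\hat x)-\psi(c)-|\la B\hat x,\Delta\ra|\ge-\psi(c)-\tfrac{L_B}2\|\Delta\|^2 .$$
Since $\M\beta\le\beta$, the second term in \eqref{split} is at least
$$-P-\beta\,\M(\psi(u))-L_B\beta e^{-2\tau}\|r(0)\|^2-L_B\beta\,\M\|v\|^2\succeq-P .$$
Adding \eqref{first}, we obtain $\Cov(\xi,y)\succeq0$.

\emph{Step 5: conclusion.} By \eqref{cov} and Steps 3 and 4, we have $V'\le n$ for some $n\in\NN$. In particular, $V$ converges. Since $V(0)=0$, the first identity in \eqref{V} gives $V=\M\|u-\M u\|^2$. Also,
$$\|u-\M u\|^2=\Big\|\int_0^\tau e^{s-\tau}u'(s)\,ds\Big\|^2\le\M\|u'\|^2 .$$
Two applications of \eqref{conv} with $\omega=\lambda$ show that $\lambda V$ is integrable. But $\int\lambda\,d\tau=\int\rho\lambda^2\,dt=+\infty$, so the limit of $V$ is $0$. Using \eqref{V} once more,
$$\|(\M u)'\|^2=\|u-\M u\|^2=V'+V\le n+V\longrightarrow0 .$$
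Thus the oscillation of $\M u$ on $[\tau,\tau+\ell]$ tends to $0$. Since $x-\M u=(u-\M u)-v\to0$, the same holds for $x$.
\end{proof}

\section{Main result: convergence without averaging}\label{sec4}

\begin{theorem}\label{main}
Assume $(H1)$--$(H4)$ and $\Hf$, and let $x$ be a trajectory of \eqref{sys}. Then:
\begin{itemize}
\item[(i)] $x$ is bounded, $\dot x(t)\to0$, and $\int_0^{+\infty}\big(\gamma\|\dot x\|^2+\frac{\lambda\beta}{\gamma}\psi(x)\big)dt<+\infty$;
\item[(ii)] if $\int_0^{+\infty}\lambda/\gamma=+\infty$, the averages $\big(\int_0^t\frac\lambda\gamma\big)^{-1}\int_0^t\frac\lambda\gamma\,x$ converge weakly to a point of $S$;
\item[(iii)] if $\int_0^{+\infty}\lambda^2/\gamma=+\infty$, then $x(t)$ itself converges weakly to a point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) This is Lemma \ref{conseq}(i) combined with \eqref{rho}.

(ii) Since $x$ is bounded and $\gamma\rho\to1$, it suffices to consider $\tilde x(t)=\big(\int_{t_0}^t\rho\lambda\big)^{-1}\int_{t_0}^t\rho\lambda x$. By Lemma \ref{conseq}(ii), each weak sequential cluster point $\bar x$ of $\tilde x$ satisfies $\la w,\bar x-z\ra\le0$ for all $(z,w)\in\gr(A+D+N_C)$. So $\bar x\in S$. If $\la x(t),h\ra$ converges, then so does $\la\tilde x(t),h\ra$. Hence Lemma \ref{conseq}(iii) excludes two distinct cluster points.

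(iii) Suppose that $s_n\to+\infty$ and $x(s_n)\rightharpoonup\bar x$. Fix $(z,w)\in\gr(A+D+N_C)$ and $\ell>0$, and define $t_n$ by $\int_{s_n}^{t_n}\rho\lambda=\ell$. Lemma \ref{variance} and Lemma \ref{conseq}(ii) give
$$\ell\,\la w,\bar x-z\ra=\lim_{n\to\infty}\int_{s_n}^{t_n}\rho\lambda\la w,x-z\ra\le K_{z,w}.$$
Letting $\ell\to+\infty$, we obtain $\la w,\bar x-z\ra\le0$. So every weak sequential cluster point of the bounded function $x$ lies in $S$. By Lemma \ref{conseq}(iii) there is only one.
\end{proof}

\begin{remark}
Theorem \ref{main}(iii) is not limited to penalties with quadratic growth. Suppose that $(H2)$ holds, that $B=\nabla\psi$ with $\min\psi=0$, and that
$$\psi\ge\alpha\min\{\dist(\cdot,C)^k,\dist(\cdot,C)^2\}$$
for some $\alpha>0$ and $k\ge2$. For $z\in C$ we have
$$\varphi_B(z,q)-\sigma_C(q)\le\sup_{x\in\HH}\{\|q\|\dist(x,C)-\psi(x)\}=O\big(\|q\|^{k/(k-1)}+\|q\|^2\big).$$
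So all trajectories converge weakly to solutions for the choice
$$\lambda(t)\equiv\lambda\in(0,4/L_D),\qquad\gamma(t)=\beta(t)=(1+t)^g,\qquad1-1/k<g<1 .$$
This choice requires no knowledge of $L_B$ or $\alpha$.
\end{remark}

\section{Necessity of the conditions}\label{sec5}

We call a problem \eqref{incl} \emph{admissible} if it satisfies $(H2)$ and the error bound \eqref{EB}. We describe three admissible problems, all with $D=0$, in which convergence fails for three different reasons. Only $(H1)$ is assumed unless more is stated. Complex Hilbert spaces are regarded as real ones, with the real part of the inner product.

The first problem is the usual rotation of the plane.

\begin{proposition}\label{rot}
Let $\HH=\mathbb C$, $Ax=ix$ and $B=D=0$, so that $S=\{0\}$. If all trajectories converge to $0$, then $\int_0^{+\infty}\rho\min\{1,\lambda^2\}=+\infty$.
\end{proposition}

\begin{proof}
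Suppose that the integral is finite, and choose $t_1$ with $2\int_{t_1}^{+\infty}\rho\min\{1,\lambda^2\}<1$. The system is linear, so it has a trajectory with $x(t_1)=1$ and $\dot x(t_1)=0$. Let $h=\frac12|x|^2$. Since $r=-\frac{i\lambda}{1+i\lambda}x$, identity \eqref{weight} gives
$$\frac d{dt}(h+\rho\dot h)=\rho\Big(|\dot x|^2-\frac{2\lambda^2}{1+\lambda^2}h\Big)\ge-2\rho\min\{1,\lambda^2\}\,h .$$
By assumption $x\to0$. Hence $r\to0$, and $\dot x(t)=\int_{t_1}^t\exp(-\int_s^t\gamma)\,r(s)\,ds\to0$. Let $t_2$ be a maximum point of $h$ on $[t_1,+\infty)$. Then $h(t_2)>0$ and $\dot h(t_2)=0$, also if $t_2=t_1$. Integration over $[t_2,+\infty)$ gives
$$h(t_2)\le2h(t_2)\int_{t_2}^{+\infty}\rho\min\{1,\lambda^2\}<h(t_2),$$
which is absurd.
\end{proof}

In the second problem every feasible point is a solution, but any violation of the constraint pushes the trajectory along the solution set. On $\HH=\R^2$ let $Q=\R\times[0,+\infty)$ and, for $\varepsilon>0$,
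\begin{equation}\label{ex}
A(x_1,x_2)=\big(-x_2e^{-x_1},\,-1-e^{-x_1}\big)+N_Q(x_1,x_2),\qquad D=0,\qquad B=\nabla\big(\tfrac\varepsilon2x_2^2\big).
\end{equation}
The Jacobian of the smooth part of $A$ has symmetric part $\operatorname{diag}(x_2e^{-x_1},0)$, so this part is monotone on $Q$. The sum of a continuous monotone map on a closed convex set and the normal cone of that set is maximally monotone \cite{Rock}. Hence $A$ is maximally monotone. Moreover, $C=\R\times\{0\}$ and $A+N_C=N_C$. The problem is therefore admissible, with $S=C$.

\begin{proposition}\label{escape}
Suppose that $\lambda\beta/\gamma^2$ is bounded. For every sufficiently small $\varepsilon>0$, the trajectory $x$ of the problem \eqref{ex} with $x(0)=\dot x(0)=0$ has the following properties.
\begin{itemize}
\item[(i)] If $x$ and $\lambda\beta$ are bounded, then $\int_0^{+\infty}\rho\min\{1,\lambda^2\}<+\infty$.
\item[(ii)] If $x$ is bounded, $\lambda$ is nonincreasing and $\beta$ is nondecreasing, then $\int_0^{+\infty}\rho\lambda/\beta<+\infty$.
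\end{itemize}
\end{proposition}

\begin{proof}
Take $\varepsilon$ with $\varepsilon\theta\le\gamma_0^2\gamma^2/16$. If $\theta$ is bounded, we also require $\varepsilon\theta\le1$. In coordinates, \eqref{sys} reads
\begin{equation}\label{coord}
r_1=y_1-x_1=\lambda y_2e^{-y_1},\qquad y_2=\max\big\{0,\ (1-\varepsilon\theta)x_2+\lambda(1+e^{-y_1})\big\}.
\end{equation}

We first check that $x_2\ge0$. From \eqref{coord} we have $r_2\ge-x_2$ and $r_2\ge\lambda-\varepsilon\theta x_2$. So $r_2\ge-mx_2$, where $m=\min\{1,\varepsilon\theta\}$. With $c=\gamma_0/2$,
$$m\le\sqrt{\varepsilon\theta}\le\gamma_0\gamma/4\le c(\gamma-c).$$
The functions $x_2$ and $\eta=\dot x_2+cx_2$ vanish at $0$ and satisfy
$$\dot x_2=-cx_2+\eta,\qquad\dot\eta=\big(c(\gamma-c)-m\big)x_2-(\gamma-c)\eta+(r_2+mx_2).$$
This linear system has nonnegative off-diagonal coefficients and the nonnegative forcing term $r_2+mx_2$. Hence $x_2\ge0$ and $\eta\ge0$.

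Now let $x$ be bounded. The function $u_1$ is nondecreasing, because $\dot u_1=\rho r_1\ge0$. It is also bounded, since otherwise $\dot x_1=(u_1-x_1)/\rho\ge\gamma_0$ for large $t$. So $\int\rho r_1<+\infty$. By \eqref{coord}, at each time either $r_1\ge1$ or $r_1\ge\lambda y_2e^{-x_1-1}$. Consequently,
\begin{equation}\label{drift}
\int_0^{+\infty}\rho\min\{1,\lambda y_2\}<+\infty .
\end{equation}

(i) Here $\varepsilon\theta\le1$ and $x_2\ge0$, so $y_2\ge\lambda$. The claim follows from \eqref{drift}.

(ii) Here $0\le y_2\le x_2+\lambda(1+e^{-x_1})$, so $y_2$ is bounded. Hence $r_2$, $\dot x_2$ and $u_2$ are bounded, and $\int\rho\lambda y_2<+\infty$ by \eqref{drift}. From $\dot u_2=\rho r_2\ge\rho\lambda(1-\varepsilon\beta x_2)$ and $x_2=y_2-r_2$ we obtain
$$\frac{\rho\lambda}\beta\le\varepsilon\rho\lambda y_2+\Big(\frac1\beta-\varepsilon\lambda\Big)\dot u_2 .$$
The function $1/\beta-\varepsilon\lambda$ has bounded variation. Integration by parts shows that the last term has a bounded primitive, which proves the claim.
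\end{proof}

These two problems already rule out all parameters with bounded $\lambda\beta$, however irregular.

\begin{theorem}\label{nogo}
Assume $(H1)$ and $\sup\lambda\beta<+\infty$. Then there is an admissible problem in $\R^2$, with $D=0$ and $B$ the gradient of a convex quadratic function, for which some trajectory of \eqref{sys} does not converge to a solution.
\end{theorem}

\begin{proof}
If $\int\rho\min\{1,\lambda^2\}<+\infty$, apply Proposition \ref{rot}. Otherwise the trajectory in Proposition \ref{escape}(i) is unbounded.
\end{proof}

The third problem shows what limits the growth of $\lambda\beta$. Let $\HH$ be the complex space $\ell^2$, and let
\begin{equation}\label{ex3}
A(x_n)_{n\ge1}=(inx_n)_{n\ge1},\qquad D=0,\qquad B=b\id\quad\text{with }\re b>0 .
\end{equation}
On its natural domain $A$ is skew-adjoint, hence maximally monotone. The operator $B$ is cocoercive with $L_B=|b|^2/\re b$, and it is a gradient if $b$ is real. We have $C=S=\{0\}$ and $A+N_C=N_C$, so the problem is admissible.

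\begin{proposition}\label{unstable}
Assume $(H1)$, $(H3)$, $\int_0^{+\infty}\lambda/\gamma=+\infty$ and $\lambda\beta\to+\infty$. The problem \eqref{ex3} has an unbounded trajectory in each of the following cases:
\begin{itemize}
\item[(i)] $b$ is real and $\liminf_{t\to+\infty}\lambda\beta b/\gamma^2>1$;
\item[(ii)] $\lambda\beta/\gamma^2$ is bounded and $b=\varepsilon e^{-i\phi}$, where $\phi\in(0,\pi/2)$ is arbitrary and $\varepsilon>0$ is sufficiently small.
\end{itemize}
\end{proposition}

\begin{proof}
With $s=n\lambda(t)$, the $n$th coordinate of a trajectory satisfies
\begin{equation}\label{mode}
\ddot x+\gamma\dot x+\theta\zeta x=0,\qquad\zeta=\frac{b+is/\theta}{1+is},\qquad\Big|\zeta-\frac b{1+is}\Big|\le\frac1\theta .
\end{equation}
Suppose that all trajectories are bounded. By the uniform boundedness principle, for each $t_1\ge0$ there is a constant $K$ such that
\begin{equation}\label{UB}
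\sup_{t\ge t_1}|x(t)|\le K\big(|x(t_1)|+|\dot x(t_1)|\big)\quad\text{for all $n$ and all solutions of \eqref{mode}.}
\end{equation}

In both cases we shall use a new time $\sigma\in[0,+\infty)$ with $\int\lambda\,d\sigma=+\infty$, and a constant $s_0\ge\lambda(0)$. Regard $\lambda$ as a function of $\sigma$. Then $\sigma^2\lambda(\sigma)$ is unbounded, so there are arbitrarily large $T$ with $\sigma^2\lambda(\sigma)\le T^2\lambda(T)$ on $[0,T]$. For each such $T$ choose $n$ with $n\lambda(T)\in[s_0,2s_0]$. Then
\begin{equation}\label{peak}
s_0\le s(\sigma)\le2s_0T^2/\sigma^2\quad\text{for }0<\sigma\le T .
\end{equation}
In particular, $s\in[s_0,8s_0]$ on $[T/2,T]$. We show that these coordinates violate \eqref{UB} as $T\to+\infty$. A prime now denotes $d/d\sigma$.

(i) Let $\sigma=\int_0^t\sqrt{b\theta}$ and $g=\gamma/\sqrt{b\theta}$. We have $\int\lambda\,d\sigma=+\infty$, because $\theta\to+\infty$ and $\int\lambda\,dt=+\infty$. There is $g_0<1$ with $g\le g_0$ for large $\sigma$. By $(H3)$, $g'\to0$ and $s'/s\to0$, and \eqref{mode} becomes
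$$x''+\big(g+o(1)\big)x'+\big(\zeta_0+o(1)\big)x=0,\qquad\zeta_0=\frac1{1+is},$$
uniformly in $n$. The coefficients are bounded uniformly in $n$ and $\sigma$. Hence, for some constant $K_1$,
\begin{equation}\label{back}
|x(0)|+|x'(0)|\le e^{K_1\sigma}\big(|x(\sigma)|+|x'(\sigma)|\big).
\end{equation}

Choose $s_0\ge\lambda(0)$ with $s_0^2/(1+s_0^2)>g_0^2$. Using the principal square root, put
$$m=\tfrac12\Big(-g+\sqrt{g^2-4\zeta_0}\Big),\qquad\text{so that}\quad m^2+gm+\zeta_0=0 .$$
The radicand has positive imaginary part, so $m$ is a smooth function of $(g,s)\in[0,g_0]\times[s_0,+\infty)$. The formula $2(\re\sqrt Z)^2=|Z|+\re Z$ shows that $\re m>0$ exactly when $(\im\zeta_0)^2>g^2\re\zeta_0$, that is, when $s^2/(1+s^2)>g^2$. Thus $\re m>0$ on this whole set. Let $c_0>0$ be the minimum of $\re m$ on $[0,g_0]\times[s_0,8s_0]$, and fix $\eta\in(0,\frac12)$ with $K_1\eta<c_0/2$.

For large $T$ and $\sigma\in[\eta T,T]$, the pair $(g,s)$ stays in the compact set $[0,g_0]\times[s_0,2s_0/\eta^2]$, by \eqref{peak}. On this interval $m$ is therefore bounded, $m'=o(1)$ as $T\to+\infty$, and $\re(2m+g)$ has a positive lower bound independent of $T$. Consider the solution with $x(\eta T)=1$ and $x'(\eta T)=m(\eta T)$. The function $\chi=x'/x-m$ vanishes at $\eta T$ and satisfies
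$$\chi'=-(2m+g)\chi-\chi^2+o(1)(1+|\chi|).$$
Each sufficiently small disc centred at $0$ is invariant for this equation once $T$ is large. So $x$ does not vanish on $[\eta T,T]$, $\chi=o(1)$ uniformly there, and
$$\log|x(T)|=\int_{\eta T}^T\re(m+\chi)\,d\sigma\ge\frac{c_0T}2-o(T).$$
By \eqref{back}, the data of this solution at $0$ are $O(e^{K_1\eta T})$. This contradicts \eqref{UB} with $t_1=0$.

(ii) Let $\theta\le K_2\gamma^2$ and fix $s_0>\max\{\lambda(0),\cot\phi\}$. Put
$$m=-\frac b{1+is},\qquad\text{so that}\quad|m|\le\varepsilon,\quad|\dot m|\le\varepsilon\frac{|\dot\lambda|}\lambda,\quad\re m=\varepsilon\,\frac{s\sin\phi-\cos\phi}{1+s^2}.$$
Then $\re m>0$ for $s\ge s_0$. Moreover, $\re m\ge c_0\varepsilon$ on $[s_0,8s_0]$, with $c_0>0$ independent of $\varepsilon$. Take $\varepsilon$ so small that $5K_2\varepsilon<\min\{1,c_0/2\}$. By \eqref{mode} and $(H3)$, the functions $\mu=\gamma\dot x/(\theta x)$ and $\chi=\mu-m$ satisfy
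$$\dot\chi=-\gamma\Big(\chi+\frac\theta{\gamma^2}\mu^2+o(1)(1+|\mu|)\Big)\quad\text{as }t\to+\infty,$$
uniformly in $n$. If $|\chi|\le5K_2\varepsilon^2$, then $|\mu|\le2\varepsilon$ and $\theta|\mu|^2/\gamma^2\le4K_2\varepsilon^2$. So the disc $|\chi|\le5K_2\varepsilon^2$ is invariant from some time $t_1$ on, and $t_1$ does not depend on $n$.

Let $\sigma=\int_{t_1}^t\theta/\gamma$. Then $\int\lambda\,d\sigma=+\infty$ and $\mu=x'/x$. Consider the solution with $x=1$ and $\chi=0$ at $t=t_1$. Its data at $t_1$ are bounded uniformly in $n$. At $\sigma=T$, however, \eqref{peak} gives
$$\log|x(T)|=\int_0^T\re(m+\chi)\,d\sigma\ge\Big(\frac{c_0}2-5K_2\varepsilon\Big)\varepsilon T\longrightarrow+\infty .$$
This again contradicts \eqref{UB}.
\end{proof}

\begin{remark}
When $\lambda\to0$ and $\gamma\to+\infty$, the inequality in $(H4)$ reads $\limsup\lambda\beta L_B/\gamma^2<1$. By Proposition \ref{unstable}(i), the constant $1$ cannot be increased. By part (ii), the gradient assumption cannot be dropped, even for linear strongly monotone penalties whose skew part is arbitrarily small compared with their symmetric part.
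\end{remark}

We can now answer the question of Section \ref{sec1}. Call $(\gamma,\lambda,\beta)$ \emph{regular} if $(H1)$ and $(H3)$ hold, $\lambda(t)\to0$, and both $\lambda\beta$ and $\lambda\beta/\gamma^2$ have limits in $[0,+\infty]$.

\begin{theorem}\label{char}
For regular parameters the following statements are equivalent.
\begin{itemize}
\item[(a)] For every admissible problem in which $B$ is a gradient, in every Hilbert space, every trajectory of \eqref{sys} converges weakly to a solution.
\item[(b)] $\displaystyle\int_0^{+\infty}\frac{\lambda^2}\gamma=+\infty$, $\ \displaystyle\int_0^{+\infty}\frac\lambda{\beta\gamma}<+\infty\ $ and $\ \displaystyle\lim_{t\to+\infty}\frac{\lambda\beta}{\gamma^2}=0$.
\end{itemize}
They imply $\lambda\beta\to+\infty$ and $\gamma\to+\infty$. No regular parameters give weak convergence of all trajectories to solutions for all admissible problems.
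\end{theorem}

\begin{proof}
Assume (b). Since $\lambda^2/\gamma=\theta\cdot\lambda/(\beta\gamma)$, the function $\theta$ is unbounded. By regularity $\theta\to+\infty$, and the third condition then gives $\gamma\to+\infty$. So the inequality in $(H4)$ holds for all $L_D$ and $L_B$. Condition $\Hf$ holds by Remark \ref{rem1}(iii). Theorem \ref{main}(iii) now gives (a).

Assume (a). In particular, all trajectories of admissible problems with a gradient penalty are bounded. Theorem \ref{nogo} and regularity give $\theta\to+\infty$. Proposition \ref{rot} and \eqref{rho} give $\int\lambda^2/\gamma=+\infty$, and hence $\int\lambda/\gamma=+\infty$. If the limit of $\theta/\gamma^2$ were not $0$, Proposition \ref{unstable}(i) with a large real $b$ would contradict (a). So this limit is $0$. Proposition \ref{escape}(ii) then applies, and with \eqref{rho} it yields $\int\lambda/(\beta\gamma)<+\infty$. This proves (b).

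Finally, regular parameters that work for all admissible problems would satisfy (a), hence (b). They would then fail on the problem in Proposition \ref{unstable}(ii).
\end{proof}

\begin{remark}
The necessity of $\lambda\beta/\gamma^2\to0$ and of the gradient structure rests on the infinite-dimensional problem \eqref{ex3}. We do not claim it for finite-dimensional spaces. The case $\inf\gamma=0$, and the case of rapidly oscillating parameters with $\lambda\beta$ unbounded, are not covered by the results of this section.
\end{remark}

For powers of $t$, the characterization becomes a condition on the exponents.

\begin{corollary}
Let $\gamma(t)=(1+t)^g$, $\lambda(t)=(1+t)^{-q}$ and $\beta(t)=(1+t)^b$, where $g,b\ge0$, $q>0$ and $g+q<1$. Statement \textup{(a)} of Theorem \ref{char} holds if and only if
$$g+2q\le1\qquad\text{and}\qquad1-g-q<b<2g+q .$$
Such exponents $q$ and $b$ exist for every $g\in(0,1)$, and do not exist for $g=0$.
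\end{corollary}

\begin{proof}
The logarithmic derivatives of the parameters are $O(1/t)$, which is $o(\lambda/\gamma)$ because $g+q<1$. So the parameters are regular, and the displayed inequalities restate (b). For $g\in(0,1)$, take $q=(1-g)/2$ and $b\in(q,q+2g)$. For $g=0$, the inequalities would require both $q\le\frac12$ and $q>\frac12$.
\end{proof}

\end{document}
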